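# Local Uniform Convexity Characterizes Convergence of an Averaged Shrinking Projection Scheme in Reflexive, Smooth, Strictly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou proved strong convergence of a shrinking projection scheme for finite families of equilibrium, variational inequality, and fixed point problems in uniformly smooth, strictly convex Banach spaces with the Kadec–Klee property. We determine all reflexive, smooth, strictly convex spaces in which their conclusion holds: they are the locally uniformly convex ones. When only equilibrium problems and variational inequalities are present, the scheme always converges weakly to a solution if and only if the space is weakly locally uniformly convex. Both conditions are already necessary for a pair of unconstrained equations with uniformly continuous monotone operators. In particular, for a smooth, strictly convex Kadec–Klee norm on $\ell^2$, the scheme can converge in norm to a point that is not a solution.

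## 1. Introduction

In this paper $E$ is always a real Banach space that is reflexive, smooth, and strictly convex. We write $\to$ and $\rightharpoonup$ for norm and weak convergence. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{1.1}$$
For a nonempty closed convex set $C\subset E$, the generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$ [1].

A mapping $S:C\to C$ is *quasi-$\phi$-nonexpansive* if its fixed point set $F(S)$ is nonempty and $\phi(p,Sx)\le\phi(p,x)$ for $p\in F(S)$ and $x\in C$. It is *closed* if its graph is norm closed.

For a bifunction $f:C\times C\to\mathbb R$, put $\mathrm{EP}(f)=\{z\in C:f(z,y)\ge0\ \forall y\in C\}$. The standard assumptions, due to Blum and Oettli [2], are that for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
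- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$, the resolvent $T_r^fx$ is the point $z\in C$ such that
$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
A continuous monotone mapping $A:C\to E^*$ gives the bifunction $\langle y-x,Ax\rangle$, which satisfies (A1)–(A4). Its solution set and resolvent are denoted by $\mathrm{VI}(C,A)$ and $T_r^A$.

Matsushita and Takahashi [3] studied a hybrid projection method based on $\phi$ in uniformly convex, uniformly smooth spaces. The shrinking projection method was introduced in Hilbert space by Takahashi, Takeuchi, and Kubota [4]. Kimura and Takahashi [5] proved convergence of a shrinking method when $E$ has the Kadec–Klee property and a Fréchet differentiable norm. These are the weakest geometric hypotheses known to us for methods of this kind. Qin, Cho, and Kang [6] and Zegeye and Shahzad [7] combined finite families of mappings with equilibrium problems.

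Wang and Zhou [8] then merged all the operators into one average in $E^*$. Take closed quasi-$\phi$-nonexpansive mappings $S_1,\dots,S_{N_1}$, bifunctions $f_1,\dots,f_{N_2}$ satisfying (A1)–(A4), and continuous monotone mappings $A_1,\dots,A_{N_3}$ on $C$, with
$$\mathcal F=\bigcap_iF(S_i)\cap\bigcap_i\mathrm{EP}(f_i)\cap\bigcap_i\mathrm{VI}(C,A_i)\ne\emptyset .$$
We call these objects, together with $C$ and a point $x_1\in C$, *admissible data*. The scheme is
$$\begin{gathered}
Jy_n=\alpha_0Jx_n+\alpha_1\sum_{i=1}^{N_1}\lambda_{1,i}JS_ix_n+\alpha_2\sum_{i=1}^{N_2}\lambda_{2,i}JT^{f_i}_{r_{1,i}}x_n+\alpha_3\sum_{i=1}^{N_3}\lambda_{3,i}JT^{A_i}_{r_{2,i}}x_n,\\
C_n=\{z\in C:\phi(z,y_n)\le\phi(z,x_n)\},\qquad D_n=\bigcap_{i=1}^nC_i,\qquad x_{n+1}=\Pi_{D_n}x_1 .
\end{gathered}\tag{1.3}$$
Here $N_1,N_2,N_3\ge1$, all parameters are positive, $\sum_j\alpha_j=1$, and $\sum_i\lambda_{j,i}=1$. These numbers are arbitrary but fixed throughout the paper.

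By [8, Theorem 3.1], $x_n\to\Pi_{\mathcal F}x_1$ if $E$ is uniformly smooth and has the Kadec–Klee property, and if (A3) is strengthened to

- (A3′) $f(\cdot,y)$ is continuous for each $y\in C$.

The purpose of (A3′) is to make the resolvents closed, so that they can be treated like the $S_i$.

We determine exactly how far this theorem extends within the class of reflexive, smooth, strictly convex spaces. The resolvents are closed without (A3′), and $\{x_n\}$ always has a weak limit. Our main results are the following.

1. The weak limit is $\Pi_{\mathcal F}x_1$ for all admissible data with $S_i=I$ if and only if $E$ is weakly locally uniformly convex (Theorem 3.1).
2. We have $x_n\to\Pi_{\mathcal F}x_1$ for all admissible data if and only if $E$ is locally uniformly convex (Theorem 3.2).

Local uniform convexity is strictly weaker than the geometric hypotheses of [5, 8], and strictly stronger than the Kadec–Klee property. The latter fact comes from a renorming of De Bernardi and Somaglia [9]. The idea of identifying the limit as the projection onto $\bigcap_nD_n$ is taken from [5, 10].

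The main work is the construction of counterexamples in *every* space that lacks the relevant property. If weak local uniform convexity fails, a point $e$ of the unit sphere is joined to distant points by segments lying almost in the sphere. One resolvent can move a suitably placed iterate along such a segment at almost no cost in $\phi$, so the resulting half-space does not remove $e$. Through the average in (1.3), a second resolvent steers the next iterate into the same situation with a new segment.

## 2. Preliminaries

The space $E$ is *locally uniformly convex* (LUR) if $\|z_n\|\to\|x\|$ and $\|x+z_n\|\to2\|x\|$ imply $z_n\to x$. It is *weakly locally uniformly convex* (WLUR) if they imply $z_n\rightharpoonup x$. It has the *Kadec–Klee property* if $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$ imply $z_n\to x$. By weak lower semicontinuity of the norm,
$$\text{LUR}\iff\text{WLUR and the Kadec–Klee property}. \tag{2.1}$$

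Under our standing assumptions, $E^*$ is also smooth and strictly convex, $J$ is bijective, and $J^{-1}$ is the duality mapping of $E^*$. Both $J$ and $J^{-1}$ are norm-to-weak continuous, and $\phi(x,y)=0$ only when $x=y$. See [11] for these facts.

**Lemma 2.1** (see [1]). *Let $K\subset E$ be closed and convex, $x\in E$, and $z\in K$. Then $z=\Pi_Kx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in K$. In that case $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ for all $y\in K$.*

**Lemma 2.2** (see [2, 12, 13]). *Let $f$ satisfy (A1)–(A4) and let $r>0$. Then:*

(a) *problem (1.2) has exactly one solution for each $x\in E$;*

(b) $\mathrm{EP}(f)=\{z\in C:f(y,z)\le0\ \forall y\in C\}$;

(c) *$\phi(p,T_r^fx)\le\phi(p,x)$ for $p\in\mathrm{EP}(f)$ and $x\in E$.*

By (b), $\mathrm{EP}(f)$ is closed and convex. So is the fixed point set of a quasi-$\phi$-nonexpansive mapping $S$, because it equals $\bigcap_{x\in C}\{z\in C:\phi(z,Sx)\le\phi(z,x)\}$. Hence $\Pi_{\mathcal F}$ is defined.

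**Lemma 2.3** (see [14]). *Let $z\in E$ and $g\in E^*$ have norm one, let $0<\varepsilon<1/2$, and suppose that $\langle z,g\rangle>1-\varepsilon^2/2$. Then some unit vector $w$ satisfies $\|w-z\|<2\varepsilon$ and $\|Jw-g\|\le\varepsilon$.*

The next two lemmas are elementary facts about the geometry of the norm.

**Lemma 2.4.** (a) *If $\limsup\|z_n\|\le\|x\|$ and $\langle z_n,Jx\rangle\to\|x\|^2$, then $z_n\rightharpoonup x$.*

(b) *We have $\phi(x,z_n)\to0$ if and only if $\|z_n\|\to\|x\|$ and $Jz_n\rightharpoonup Jx$.*

(c) *If $\phi(x,z_n)\to0$, then $z_n\rightharpoonup x$ when $E$ is WLUR, and $z_n\to x$ when $E$ is LUR.*

*Proof.* In (a), each weak cluster point $z$ satisfies $\phi(z,x)\le0$, so $z=x$.

If $\phi(x,z_n)\to0$, then (1.1) gives $\|z_n\|\to\|x\|$ and $\langle x,Jz_n\rangle\to\|x\|^2$. Part (a), applied in $E^*$, gives $Jz_n\rightharpoonup Jx$. The converse in (b) is immediate.

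For (c), observe that $\|x+z_n\|\|z_n\|\ge\langle x+z_n,Jz_n\rangle\to2\|x\|^2$. Hence $\|x+z_n\|\to2\|x\|$. □

**Lemma 2.5.** (a) *If $E$ is not WLUR, there are unit vectors $e,w_k$ and a vector $w$ with $Jw_k\rightharpoonup Je$, $w_k\rightharpoonup w$, and $0\le\langle w,Je\rangle<1$.*

(b) *If $E$ lacks the Kadec–Klee property, there are unit vectors $e,w_k$ with $Jw_k\to Je$ and $\inf_k\|w_k-e\|>0$.*

*Proof.* (a) By reflexivity, we can find a unit vector $e$ and vectors $z_k\rightharpoonup z\ne e$ with $\|z_k\|\to1$ and $\|e+z_k\|\to2$. Put $w_k=(e+z_k)/\|e+z_k\|$ and $w=(e+z)/2$. Since $\langle e+z_k,Jw_k\rangle\to2$, we have $\langle e,Jw_k\rangle\to1$, and Lemma 2.4(b) gives $Jw_k\rightharpoonup Je$. Strict convexity gives $-1\le\langle z,Je\rangle<1$, which proves the last assertion.

(b) Take unit vectors $z_k\rightharpoonup e$ with $\|e\|=1$ and $\inf_k\|z_k-e\|>0$. Apply Lemma 2.3 to $z_k$ and $Je$ for large $k$. □

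The following lemma removes both (A3′) and uniform smoothness from [8, Lemma 2.8].

**Lemma 2.6.** *If $f$ satisfies (A1)–(A4), then $T_r^f$ is closed.*

*Proof.* Let $x_n\to x$ and $z_n=T_r^fx_n\to z$. By (1.2) and (A2),
$$rf(y,z_n)\le\langle y-z_n,Jz_n-Jx_n\rangle,\quad\forall y\in C. \tag{2.2}$$
By (A4) and the norm-to-weak continuity of $J$, we get $rf(y,z)\le\langle y-z,Jz-Jx\rangle$. Now apply Lemma 2.2(b) to the bifunction $(u,y)\mapsto rf(u,y)+\langle y-u,Jz-Jx\rangle$. This gives (1.2). □

**Lemma 2.7.** *For all admissible data, (1.3) is well defined and $\mathcal F\subset D:=\bigcap_nD_n$. Put $\bar x=\Pi_Dx_1$. Then $x_n\rightharpoonup\bar x$, and*
$$\phi(\bar x,Rx_n)\to0 \tag{2.3}$$
*for each of the mappings $R=I,\ S_i,\ T^{f_i}_{r_{1,i}},\ T^{A_i}_{r_{2,i}}$. If $\bar x\in\mathcal F$, then $\bar x=\Pi_{\mathcal F}x_1$.*

*Proof.* List these mappings as $R_0,\dots,R_m$, so that $Jy_n=\sum_ic_iJR_ix_n$ with $c_i>0$ and $\sum_ic_i=1$. Fix $p\in\mathcal F$. The function
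$$Q(\xi)=\|p\|^2-2\langle p,\xi\rangle+\|\xi\|^2$$
is strictly convex and weakly lower semicontinuous on $E^*$, and $Q(Jx)=\phi(p,x)$. Since $Q(JR_ix_n)\le Q(Jx_n)$ for every $i$,
$$Q(Jy_n)\le\sum_ic_iQ(JR_ix_n)\le Q(Jx_n). \tag{2.4}$$
Thus the closed convex set $C_n$ contains $\mathcal F$, and the scheme is well defined.

We have $\phi(x_n,x_1)\le\phi(\bar x,x_1)$, so $\{x_n\}$ is bounded. Each weak cluster point $z$ lies in $D$ and satisfies $\phi(z,x_1)\le\phi(\bar x,x_1)$. Hence $x_n\rightharpoonup\bar x$ and $\phi(x_n,x_1)\to\phi(\bar x,x_1)$. By Lemma 2.1,
$$\phi(\bar x,y_n)\le\phi(\bar x,x_n)\le\phi(\bar x,x_1)-\phi(x_n,x_1)\to0 .$$
Lemma 2.4(b) shows that $Jy_n\rightharpoonup J\bar x$ and that both ends of (2.4) tend to $Q(J\bar x)$. Therefore $Q(JR_ix_n)\to Q(J\bar x)$ for every $i$.

Suppose that $JR_ix_n\rightharpoonup\xi_i$ for all $i$ along a subsequence. Then $\sum_ic_i\xi_i=J\bar x$ and $Q(\xi_i)\le Q(J\bar x)$. Strict convexity forces $\xi_i=J\bar x$ for all $i$. By boundedness and reflexivity, $JR_ix_n\rightharpoonup J\bar x$ along the whole sequence. The convergence of $Q(JR_ix_n)$ now gives $\|R_ix_n\|\to\|\bar x\|$, and (2.3) follows. The last assertion holds because $\mathcal F\subset D$. □

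We call $B:E\to E^*$ *regular* if it is monotone, uniformly continuous, has bounded range, and satisfies $B0=0$. Our regular mappings will have the form
$$Bx=\sum_nb_n\,\chi_n(\langle x,\Psi_n\rangle)\,\Psi_n . \tag{2.5}$$
Here $b_n\ge0$, $\sum_nb_n<\infty$, the sequence $\{\Psi_n\}\subset E^*$ is bounded, and each $\chi_n:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz with $\chi_n(0)=0$. Such a mapping is regular because each term is monotone and Lipschitz and the series converges uniformly.

The last lemma is the steering construction. Its setting is as follows. Let $e$ be a unit vector, let $e^*=Je$, and let $h_k\rightharpoonup e^*$ be unit functionals. Let $\alpha,\beta,\gamma>0$ have sum one, let $0<\kappa<1$, and let $N\ge1$ be an integer. Let $\{\delta_n\}\subset[0,1)$ be nonincreasing. Let $\sigma_n$, $t_n$, and $s_n=t_n-\sigma_n$ be strictly decreasing, with limits $0$, $1$, and $1$. Assume that
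$$2(t_n-t_{n+1})=\beta\delta_n+\gamma\sigma_n,\qquad\sup_n\frac{\delta_n+\sigma_n}{\sigma_n-\sigma_{n+1}}<\infty . \tag{2.6}$$
Put $L=t_1$ and $\bar\tau_n=2(t_n-t_{n+1})/(L-t_{n+1})$.

**Lemma 2.8.** *In this setting, suppose that one of the following holds:*

(I) $\|h_k-e^*\|\to0$;

(II) *$(\beta+\gamma)\kappa\delta_n>L\bar\tau_n$ for all $n\ge N$.*

*Then there are indices $k_{N+1}<k_{N+2}<\cdots$ and a regular mapping $B$ with the following property. Put $g_n=e^*$ for $n\le N$ and $g_n=h_{k_n}$ for $n>N$, and define $x_n,u_n,v_n,y_n$ by*
$$\begin{aligned}
Jx_n&=\kappa\delta_ne^*+(t_n-\kappa\delta_n)g_n,& Ju_n&=(t_n-\delta_n)g_n,\\
Jv_n+Bv_n&=Jx_n,& Jy_n&=\alpha Jx_n+\beta Ju_n+\gamma Jv_n .
\end{aligned}\tag{2.7}$$
*Form $C_n$ and $D_n$ as in (1.3) with $C=E$. Then $x_{n+1}=\Pi_{D_n}x_1$ and $y_n\ne x_n$ for every $n$, and $x_n\rightharpoonup e$.*

*Proof.* **Step 1: numerical preparations.** For a formal finite sum $G=\sum_jc_jg_j$, call $m(G)=\sum_jc_j$ its *mass* and $\sum_j|c_j|$ its *size*. We identify $e^*$ with $g_1$. Mass and size do not depend on the indices $k_j$ that are still to be chosen.

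Let $X_n$ and $U_n$ be the expressions for $Jx_n$ and $Ju_n$ in (2.7). Then
$$X_1=Le^*,\qquad X_n-U_n=\delta_n\big(\kappa e^*+(1-\kappa)g_n\big).$$
For $\tau>0$ put
$$\begin{gathered}
W_n(\tau)=\gamma^{-1}\big[\tau(X_1-X_{n+1})-\beta(X_n-U_n)\big],\qquad V_n(\tau)=X_n-W_n(\tau),\\
Y_n(\tau)=\alpha X_n+\beta U_n+\gamma V_n(\tau)=X_n-\tau(X_1-X_{n+1}).
\end{gathered}$$
By (2.6), $m(W_n(\bar\tau_n))=\sigma_n$ and $m(V_n(\bar\tau_n))=s_n$.

Choose $\varepsilon_n\in(0,\bar\tau_n)$ so small that, whenever $|\tau_n-\bar\tau_n|<\varepsilon_n$ for all $n$,
$$b_n:=m(W_n(\tau_n))-m(W_{n+1}(\tau_{n+1}))\ge\tfrac12(\sigma_n-\sigma_{n+1}).$$
For such $\tau_n$ we have $\tau_n\le2(\delta_n+\sigma_n)/(L-t_2)$. So the size of $W_n(\tau_n)$ is at most a constant times $\delta_n+\sigma_n$, and it tends to zero. Consequently $\sum_nb_n<\infty$, and by (2.6),
$$W_n(\tau_n)-W_{n+1}(\tau_{n+1})=b_n\Psi_n, \tag{2.8}$$
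where $\Psi_n$ has mass one and size at most $M$. The constant $M$ is independent of $n$, of the indices, and of the choice of the $\tau_n$.

Fix a decreasing sequence of positive numbers $\rho_n\to0$ such that
$$2M\rho_n<s_n-s_{n+1},\qquad4L\rho_n<(t_n-t_{n+1})(L-t_2). \tag{2.9}$$

**Step 2: one half-space.** Put $h_\infty=e^*$ and $k_n=\infty$ for $n\le N$. In this step $n\ge N$ is fixed, and limits are taken as $k_n,k_{n+1}\to\infty$, the value $\infty$ being allowed.

Let $G$ be one of $X_n$, $X_{n+1}$, or $V_n(\tau)$ with $\tau\to\bar\tau_n$. Let $s$ be its limiting mass, and put $z=J^{-1}G$. We claim that
$$\|G\|\to s,\qquad z\rightharpoonup se,\qquad\langle z,g_j\rangle\to s\ \text{ for each }g_j\text{ occurring in }G. \tag{2.10}$$
Under (I), this follows from $G\to se^*$ and the norm-to-weak continuity of $J^{-1}$.

Under (II), all coefficients of $G$, including that of $e^*$, have positive limits. This is clear for $X_n$ and $X_{n+1}$. For $V_n(\tau)$ it follows from
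$$\begin{aligned}
\gamma V_n(\tau)={}&\big[(\beta+\gamma)\kappa\delta_n-\tau(L-\kappa\delta_{n+1})\big]e^*\\
&+\big[\gamma(t_n-\kappa\delta_n)+\beta(1-\kappa)\delta_n\big]g_n+\tau(t_{n+1}-\kappa\delta_{n+1})g_{n+1}.
\end{aligned}$$
Since $\langle e,G\rangle\le\|G\|\le m(G)$ and $\langle e,h_k\rangle\to1$, we get $\|G\|\to s$. Writing $G=\sum_jc_jg_j$, we have
$$\sum_jc_j\big(\|z\|-\langle z,g_j\rangle\big)=\|z\|\big(m(G)-\|z\|\big)\to0 .$$
Each term on the left is nonnegative, so $\langle z,g_j\rangle\to s$. In particular $\langle z,e^*\rangle\to s$, and Lemma 2.4(a) gives $z\rightharpoonup se$. This proves (2.10).

For fixed $\tau$ near $\bar\tau_n$, we also have $\|Y_n(\tau)\|^2\to m(Y_n(\tau))^2$. This follows from norm convergence under (I), and from nonnegativity of the coefficients under (II). Consider the continuous function
$$\begin{aligned}
H_n(\tau)&=\phi(x_{n+1},J^{-1}Y_n(\tau))-\phi(x_{n+1},x_n)\\
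&=\|Y_n(\tau)\|^2-\|X_n\|^2+2\tau\langle x_{n+1},X_1-X_{n+1}\rangle .
\end{aligned}$$
With $d=L-t_{n+1}$, we obtain, for $\tau$ near $\bar\tau_n$,
$$H_n(\tau)\to(t_n-\tau d)^2-t_n^2+2\tau d\,t_{n+1}=d^2\tau(\tau-\bar\tau_n).$$
The limit changes sign at $\bar\tau_n$. So for large indices we can choose a zero $\tau_n$ of $H_n$, depending only on $k_n$ and $k_{n+1}$, in such a way that $\tau_n\to\bar\tau_n$. Put $v_n=J^{-1}V_n(\tau_n)$.

For $n<N$, all the functionals involved are multiples of $e^*$. Then $\tau_n=\bar\tau_n$ is a zero of $H_n$, and $x_n=t_ne$, $v_n=s_ne$.

**Step 3: choice of the indices.** We arrange that $|\tau_n-\bar\tau_n|<\varepsilon_n$ and
$$|\langle x_n,g_j\rangle-t_n|<\rho_n,\qquad|\langle v_n,g_j\rangle-s_n|<\rho_n,\qquad\forall n,j\ge1. \tag{2.11}$$
Let $n\ge N$, and suppose that $g_1,\dots,g_{n-1}$ are fixed. By Step 2, there is $\nu_n$ such that $k_n,k_{n+1}\ge\nu_n$ guarantees the bound on $\tau_n$, the first inequality for $j\le n$, and the second for $j\le n+1$. For $n<N$ these statements hold automatically.

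Choose $k_j$ successively for $j=N+1,N+2,\dots$, larger than all earlier finite indices and with $k_j\ge\max\{\nu_{j-1},\nu_j\}$. At that stage, the points $x_n$ with $n<j$ and $v_n$ with $n<j-1$ are already determined. They satisfy the strict inequalities (2.11) with the functional $e^*$. Since $h_k\rightharpoonup e^*$, they also satisfy them with $g_j$ if $k_j$ is large enough. This yields (2.11).

**Step 4: the mapping $B$.** By (2.11), $|\langle v_j,\Psi_n\rangle-s_j|\le M\rho_j$ for all $j$ and $n$. By (2.9), the intervals $[s_j-M\rho_j,s_j+M\rho_j]$ are disjoint and lie in decreasing order.

Let $\chi_n$ be $0$ on $(-\infty,s_{n+1}+M\rho_{n+1}]$, be $1$ on $[s_n-M\rho_n,\infty)$, and be affine in between. Define the regular mapping $B$ by (2.5). Then $\chi_n(\langle v_j,\Psi_n\rangle)$ is $1$ for $n\ge j$ and $0$ for $n<j$. By (2.8),
$$Bv_j=\sum_{n\ge j}b_n\Psi_n=W_j(\tau_j)=Jx_j-Jv_j .$$
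Thus $v_j$ is the point defined in (2.7), and $Jy_j=Y_j(\tau_j)$. Since $\tau_j>0$ and $\|X_{j+1}\|\le t_{j+1}<\|X_1\|$, we have $y_j\ne x_j$.

**Step 5: the projections.** For $z\in E$,
$$\phi(z,y_n)-\phi(z,x_n)=H_n(\tau_n)+2\tau_n\langle z-x_{n+1},X_1-X_{n+1}\rangle .$$
Since $H_n(\tau_n)=0$, it follows that
$$C_n=\{z:\langle z-x_{n+1},Jx_1-Jx_{n+1}\rangle\le0\}.$$
By Lemma 2.1, $x_{n+1}=\Pi_{C_n}x_1$. For $j>i\ge2$, (2.11) and (2.9) give
$$\langle x_j-x_i,X_1-X_i\rangle\le(t_j-t_i)(L-t_i)+2L(\rho_j+\rho_i)<0 .$$
Hence $x_{n+1}\in D_n\subset C_n$, and so $x_{n+1}=\Pi_{D_n}x_1$.

Finally, $\|x_n\|\le t_n\to1$ and $\langle x_n,e^*\rangle\to1$. Lemma 2.4(a) gives $x_n\rightharpoonup e$. □

## 3. Main Results

We call the data *simple* if $C=E$, all $S_i=I$, and
$$f_i(x,y)=r_{1,i}^{-1}\langle y-x,Ax\rangle,\qquad A_i=r_{2,i}^{-1}B$$
for two regular mappings $A$ and $B$. Simple data are admissible and satisfy (A3′), and $\mathcal F=A^{-1}(0)\cap B^{-1}(0)$ contains $0$. For them, the first line of (1.3) becomes
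$$Jy_n=(\alpha_0+\alpha_1)Jx_n+\alpha_2Ju_n+\alpha_3Jv_n,\qquad Ju_n+Au_n=Jx_n=Jv_n+Bv_n . \tag{3.1}$$

**Theorem 3.1.** *Let $E$ be reflexive, smooth, and strictly convex, and let $\{x_n\}$ be generated by (1.3) with any fixed choice of the parameters. The following are equivalent:*

(a) *$E$ is weakly locally uniformly convex;*

(b) *$x_n\rightharpoonup\Pi_{\mathcal F}x_1$ for all admissible data in which every $S_i=I$;*

(c) *the weak limit of $\{x_n\}$ belongs to $\mathcal F$ for all simple data.*

*Proof.* First assume (a), and let $\bar x$ be as in Lemma 2.7. Let $f$ be one of the $f_i$ or the bifunction of one of the $A_i$. Let $r$ be its parameter, and put $z_n=T_r^fx_n$. By (2.3) and Lemma 2.4,
$$z_n\rightharpoonup\bar x,\qquad Jz_n-Jx_n\rightharpoonup0,\qquad\|x_n\|-\|z_n\|\to0 .$$
For $y\in C$, (2.2) gives
$$rf(y,z_n)\le\langle y,Jz_n-Jx_n\rangle+\|z_n\|\big(\|x_n\|-\|z_n\|\big)\to0 .$$
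By (A4), $f(y,\cdot)$ is weakly lower semicontinuous, so $f(y,\bar x)\le0$. Lemma 2.2(b) gives $\bar x\in\mathrm{EP}(f)$. Thus $\bar x\in\mathcal F$, and (b) follows from Lemma 2.7. Clearly (b) implies (c).

Next suppose that $E$ is not WLUR. We construct simple data that violate (c). Take $e,w_k,w$ from Lemma 2.5(a), and put
$$e^*=Je,\qquad h_k=Jw_k,\qquad\theta=\langle w,e^*\rangle\in[0,1).$$
Let $\alpha=\alpha_0+\alpha_1$, $\beta=\alpha_2$, and $\gamma=\alpha_3$. Choose $\kappa\in(0,1)$ with $(\beta+\gamma)\kappa>\beta+\gamma/2$, and set
$$\eta=(1-\kappa)(1-\theta)/8 .$$
After passing to a subsequence, we may assume that
$$\langle e,h_k\rangle>1-\eta,\qquad|\langle w_k,e^*\rangle-\theta|<\eta,\qquad\langle w_j,h_k\rangle<\theta+\eta\quad(j\ne k). \tag{3.2}$$
Indeed, discard finitely many terms so that the first two inequalities and $\langle w,h_k\rangle<\theta+\eta$ hold. For fixed $j$, the numbers $\langle w_j,h_k\rangle$ and $\langle w_k,h_j\rangle$ then have limits below $\theta+\eta$ as $k\to\infty$. The third inequality is obtained by successive selection.

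For an integer $N$ to be chosen, put
$$\delta_n=\begin{cases}\eta,&n\le N,\\ \eta^22^{N-n},&n>N,\end{cases}\qquad
\sigma_n=\frac\beta4\Big(1+\frac1n\Big)\delta_n,\qquad
t_n=1+\frac12\sum_{j\ge n}(\beta\delta_j+\gamma\sigma_j).$$
Then $t_n-t_{n+1}>\beta\delta_n/2\ge\sigma_n$, so $t_{n+1}<s_n<t_n$. For $n\ge N$ we have $\sigma_n-\sigma_{n+1}\ge\beta\delta_n/8$. Thus the monotonicity requirements of Lemma 2.8 and (2.6) hold. Moreover,
$$\sum_{n>N}\delta_n=\eta^2,\qquad1<t_n\le1+\eta^2\quad(n>N). \tag{3.3}$$
Since $L=t_1\ge N\beta\eta/2$, we can fix $N$ so large that $L>2$ and
$$L\bar\tau_n\le\frac{L}{L-2}\Big(\beta+\frac\gamma2\Big)\delta_n<(\beta+\gamma)\kappa\delta_n,\quad\forall n\ge N.$$
This is condition (II). Let $B$ and $g_n,x_n,u_n$ be given by Lemma 2.8. By (2.7) and (3.3),
$$u_n=(t_n-\eta)e\quad(n\le N),\qquad\|u_n-w_{k_n}\|\le\eta\quad(n>N). \tag{3.4}$$

It remains to find a regular $A$ with $Au_n=Jx_n-Ju_n$ for all $n$ and $Ae\ne0$. Put
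$$\Phi_n=\kappa e^*+(1-\kappa)g_n\quad(n>N),\qquad\Phi_N=e^*-\eta^{-1}\sum_{n>N}\delta_n\Phi_n .$$
Then $\|\Phi_n\|\le1$ for $n>N$, and
$$\|\Phi_N-e^*\|\le\eta,\qquad\sum_{n\ge N}\delta_n\Phi_n=\eta e^* .$$
Note that $\kappa\theta+1-\kappa=\theta+8\eta\le1$. From (3.2) and (3.4) we obtain
$$\begin{aligned}
\langle u_j,\Phi_j\rangle&\ge\theta+6\eta&&(j>N),\\
\langle u_j,\Phi_n\rangle&\le\theta+2\eta&&(j,n>N,\ n\ne j),\\
\langle u_j,\Phi_N\rangle&\le\theta+2\eta+\eta(1+\eta)\le\theta+4\eta&&(j>N),\\
\langle te,\Phi_n\rangle&\ge(1-\eta)^2\ge\theta+6\eta&&(t\ge1-\eta,\ n\ge N).
\end{aligned}\tag{3.5}$$
Let $\chi$ be $0$ on $(-\infty,\theta+4\eta]$, be $1$ on $[\theta+6\eta,\infty)$, and be affine in between. The mapping
$$Ax=\sum_{n\ge N}\delta_n\,\chi(\langle x,\Phi_n\rangle)\,\Phi_n$$
has the form (2.5), so it is regular. By (3.5),
$$Au_j=\delta_j\Phi_j\quad(j>N),\qquad A(te)=\eta e^*\quad(t\ge1-\eta).$$
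Hence $Au_j=Jx_j-Ju_j$ for every $j\ge1$.

By (3.1), Lemma 2.8, and induction, the scheme with these simple data and starting point $x_1=Le$ generates exactly the sequence $\{x_n\}$. Its weak limit is $e$, whereas $Ae=\eta e^*\ne0$. Thus (c) fails. □

**Theorem 3.2.** *Let $E$ be reflexive, smooth, and strictly convex, and let $\{x_n\}$ be generated by (1.3) with any fixed choice of the parameters. The following are equivalent:*

(a) *$E$ is locally uniformly convex;*

(b) *$x_n\to\Pi_{\mathcal F}x_1$ for all admissible data;*

(c) *$\{x_n\}$ converges in norm to a point of $\mathcal F$ for all simple data;*

(d) *the weak limit of $\{x_n\}$ belongs to $\mathcal F$ for all admissible data satisfying (A3′).*

*Proof.* First assume (a). By (2.3) and Lemma 2.4(c), $x_n\to\bar x$ and $Rx_n\to\bar x$ for every mapping $R$ in the scheme. Each $R$ is closed, by hypothesis or by Lemma 2.6, so $R\bar x=\bar x$. By (1.2), a fixed point of a resolvent solves the corresponding problem. Thus $\bar x\in\mathcal F$, and Lemma 2.7 gives (b). Clearly (b) implies (c) and (d).

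By Theorem 3.1, each of (c) and (d) implies that $E$ is WLUR. In view of (2.1), it suffices to show that both fail when $E$ lacks the Kadec–Klee property.

Take $e,w_k$ from Lemma 2.5(b), and put $h_k=Jw_k$. Given positive weights $\alpha,\beta,\gamma$ with sum one, put
$$q=1-\gamma/4,\quad N=1,\quad\kappa=\tfrac12,\quad\delta_n=0,\quad\sigma_n=q^n,\quad t_n=1+2q^n .$$
Then $s_n=1+q^n$, and (2.6) and (I) hold. Lemma 2.8 gives a regular $B$ and points
$$x_1=t_1e,\qquad x_n=t_nw_{k_n}\quad(n\ge2),\qquad u_n=x_n .$$
They satisfy $x_n\rightharpoonup e$ and $\liminf\|x_n-e\|>0$.

Take first $(\alpha,\beta,\gamma)=(\alpha_0+\alpha_1,\alpha_2,\alpha_3)$. The simple data given by $A=0$ and $B$ generate $\{x_n\}$, which has no norm limit. So (c) fails.

Finally, take $(\alpha,\beta,\gamma)=(\alpha_0+\alpha_3,\alpha_2,\alpha_1)$. The set $Z=\{x_n:n\ge1\}$ is closed, since the sequence has no norm convergent subsequence. Define
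$$R=(J+B)^{-1}J,\qquad\lambda(x)=1-\tfrac12\min\{1,\operatorname{dist}(x,Z)\},\qquad Sx=\lambda(x)Rx .$$
The mapping $R$ is closed by Lemma 2.6. Since $\lambda$ is continuous and positive, $S$ is closed. As $B0=0$, Lemma 2.2(c) gives $\|Sx\|\le\lambda(x)\|x\|$. Hence every nonzero fixed point of $S$ lies in $Z$. But $Sx_n=v_n\ne x_n$, because $u_n=x_n$ and $y_n\ne x_n$. Thus $F(S)=\{0\}$, and $S$ is quasi-$\phi$-nonexpansive.

The data $C=E$, $S_i=S$, $f_i=0$, $A_i=0$ generate $\{x_n\}$. Its weak limit $e$ is not in $\mathcal F=\{0\}$, so (d) fails. □

*Remark 3.3.* By Lemma 2.7, we always have $x_n\rightharpoonup\bar x$ and $\|x_n\|\to\|\bar x\|$. Together with the last proof, this shows that the Kadec–Klee property is equivalent to norm convergence of $\{x_n\}$ for all admissible data. It does not ensure that the limit is a solution. The counterexample in Theorem 3.1 uses two resolvents, which (1.3) always provides. We do not decide whether WLUR is necessary for a scheme with only one resolvent.

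**Corollary 3.4.** *Let $E$ be reflexive and strictly convex with a Fréchet differentiable norm; for example, let $E$ be uniformly smooth and strictly convex. Then $x_n\rightharpoonup\Pi_{\mathcal F}x_1$ for all admissible data with $S_i=I$. Moreover, $x_n\to\Pi_{\mathcal F}x_1$ for all admissible data if and only if $E$ has the Kadec–Klee property.*

*Proof.* Suppose that $E$ is not WLUR, and take $e,w_k,w$ from Lemma 2.5(a). By Šmulian's criterion [15], Fréchet differentiability at $e$ implies that unit functionals $h_k$ with $\langle e,h_k\rangle\to1$ converge in norm to $Je$. Hence $1=\langle w_k,Jw_k\rangle\to\langle w,Je\rangle<1$, a contradiction. So $E$ is WLUR, and the assertions follow from Theorems 3.1 and 3.2 and (2.1). □

**Corollary 3.5.** *Each of the following occurs for some equivalent smooth, strictly convex norm on $\ell^2$.*

(a) *The norm has the Kadec–Klee property, and for some simple data $\{x_n\}$ converges in norm to a point outside $\mathcal F$.*

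(b) *We have $x_n\rightharpoonup\Pi_{\mathcal F}x_1$ for all admissible data with $S_i=I$, but norm convergence fails for some simple data.*

(c) *The norm is not Fréchet differentiable, and $x_n\to\Pi_{\mathcal F}x_1$ for all admissible data.*

*Proof.* (a) De Bernardi and Somaglia [9] showed that every infinite-dimensional separable Banach space has an equivalent smooth, strictly convex Kadec–Klee norm that is not WLUR. Apply Theorem 3.1 and Remark 3.3.

(b) We use a standard renorming device (see [15]). For $x=(\xi_j)\in\ell^2$, put
$$P(x)=\sum_{j\ge1}\xi_j^{2j}+\max\{0,\|x\|_2-2\}^2 .$$
This function is even, convex, and continuously differentiable. The gauge $|\cdot|$ of $\{P\le1\}$ is an equivalent smooth norm, and so is
$$\|x\|_a=\Big(|x|^2+\sum_j2^{-j}\xi_j^2\Big)^{1/2}.$$
For $z=(\zeta_j)$,
$$2\|x\|_a^2+2\|z\|_a^2-\|x+z\|_a^2\ge\sum_j2^{-j}(\xi_j-\zeta_j)^2 .$$
Hence $\|\cdot\|_a$ is WLUR, and in particular strictly convex.

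For the standard basis $\{e_j\}$ and $j\ge2$, we have $P(e_1+e_j/2)=1+4^{-j}$. Thus $1\le|e_1+e_j/2|\le1+4^{-j}$, and $\|e_1+e_j/2\|_a\to\|e_1\|_a$. So the Kadec–Klee property fails. Apply Theorems 3.1 and 3.2.

(c) The dual norm $\|\cdot\|_a^*$ is smooth. By Lemma 2.5(b), its duality mapping is not norm continuous, so it is not Fréchet differentiable. Therefore
$$\|x\|_b=\big(\|x\|_2^2+(\|x\|_a^*)^2\big)^{1/2}$$
is smooth and not Fréchet differentiable. It is LUR because $2\|x\|_b^2+2\|z\|_b^2-\|x+z\|_b^2\ge\|x-z\|_2^2$. Apply Theorem 3.2. □
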